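# MINIMAX MODEL ROUTING AGAINST MIXTURES WITH DISTRIBUTIONAL LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router sends each prompt to one of $K$ generative models, and is often judged by a loss of the whole generated corpus, such as the Fréchet Inception Distance (FID). For such losses, randomizing among routing rules can be far better than following any one of them. Yet for general bounded convex losses whose empirical values concentrate at rate $n^{-1/p}$, existing guarantees compete only with the best single model or the best of $N$ routing functions.

We show that these assumptions suffice to compete with the best *mixture* of routing functions, using one generation per round. Up to logarithmic factors in the horizon $T$, the minimax regret is
$$\min\Big\{(N/T)^{1/p},\ (K\log N/T)^{1/(p+1)}\Big\}.$$
We need no smoothness, Lipschitz continuity or finite dimension. The lower bound holds even against a single routing function, so the stronger comparator costs only logarithmic factors. The same construction shows that, for FID, a second generation per round is necessary to reach regret $T^{-1/2}$ over large routing classes.

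## 1 INTRODUCTION

We study online model routing: prompts arrive one at a time, each is answered by one generative model, and the resulting corpus is scored as a whole. Anonymous (2026), henceforth [A26], formulated this problem for a general convex loss that concentrates on independent samples. Their algorithms compete with the best model, or with the best member of a class $\mathcal F$ of routing functions.

For per-prompt losses this is the natural comparator, since a linear function on a simplex is minimized at a vertex. For distributional losses it can be poor. Suppose two models always output $-1$ and $+1$ respectively, and the reference distribution is uniform on $\{\pm1\}$. Each model has FID $2$, while an even mixture has FID $0$.

**Goals and High Level Formulation.** In round $t\le T$:

1. The learner observes a prompt $\xi_t$.
2. It selects a model $a_t\in[K]$.
3. It observes the output $x_t$, and the record $z_t=(\xi_t,a_t,x_t)$ joins the corpus.

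The learner suffers $L(\hat\mu_T)$, where $\hat\mu_T=\frac1T\sum_t\delta_{z_t}$. The loss may include per-round quality and cost terms.

Let $\mathcal F$ consist of $N$ maps from prompts to $[K]$, and let $\mu_f$ be the law of a record routed by $f$. For $\lambda\in\Delta(\mathcal F)$ put $\mu_\lambda=\sum_f\lambda_f\mu_f$. We bound
$$\mathrm{Reg}_T:=\mathbb E L(\hat\mu_T)-L^\star,\qquad L^\star:=\min_{\lambda\in\Delta(\mathcal F)}L(\mu_\lambda).\tag{1}$$

**Summary of Contributions.** Let $L$ take values in $[0,B]$ and concentrate at rate $Cn^{-1/p}$.

1. Section 3: We obtain regret $\tilde O(C(N/T)^{1/p})$ against the best mixture. With constant routing functions, this upgrades Theorem 1 of [A26] from the best model to the best mixture of models.
2. Section 4.1: Our main result is regret $\tilde O\big((BC^pK\log N/T)^{1/(p+1)}\big)$ against the best mixture. Theorem 2 of [A26] has order $(BK+C\log^{1/p}N)\,T^{-1/(p+1)}$, and competes only with a single routing function.
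3. Section 4.2: The smaller of our two bounds is minimax optimal up to logarithmic factors. In particular, the extra generation used in Theorem 3 of [A26] cannot be removed.

Here $\tilde O$ hides powers of $\log T$.

**Related work:** Rezaei et al. (2024) introduced bandit algorithms for mixtures of generative models, for quadratic kernel scores and without prompts. Dibaei Nia & Farnia (2026) treat FID and log-Vendi, also without prompts, under structural conditions that keep the mixture in the interior of the simplex. Jafari & Farnia (2026) incorporate prompts, for kernel scores under RKHS assumptions. Cassel et al. (2018) and Carrasco & Cholaquidis (2026) study distributional utilities without contexts, the latter through influence functions.

The closest contextual result is that of Agrawal et al. (2016), who compete with mixtures of policies at rate $\tilde O(T^{-1/2})$. Their objective must be a Lipschitz function of a finite-dimensional average. FID is not Lipschitz in the moments, and Corollary 1 shows that their rate cannot extend to it.

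Our proofs borrow several ideas. Optimism over mixtures appears in Agrawal & Devanur (2014) and Rezaei et al. (2024). Bagging is due to Breiman (1996), and Soloff et al. (2024) showed that it stabilizes arbitrary algorithms. Per-sample information bounds follow Bu et al. (2020). The shrinking constraints resemble the localization of Feldman et al. (2020). Our use of Markov's polynomial inequality is in the spirit of Nisan & Szegedy (1994). The lower bound uses costly observations, as in partial monitoring (Cesa-Bianchi et al., 2006).

## 2 THE LEARNING SETTING

We use the four assumptions of [A26]. All spaces are standard Borel and all maps are measurable. The learner knows $L,\mathcal F,T,B,C$ and $p$.

**Assumption 1 (I.i.d. prompts).** *Prompts are i.i.d. from an unknown distribution. Given the prompt and the selected model, the output is drawn afresh from a fixed unknown law.*

**Assumption 2 (Concentration).** *For every distribution $\mu$ on records, every $n$ and every $\delta\in(0,1)$, the empirical measure $\hat\mu_n$ of $n$ independent draws satisfies, with probability at least $1-\delta$,*
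$$|L(\hat\mu_n)-L(\mu)|\le C\big(\log(e/\delta)/n\big)^{1/p}.$$

**Assumption 3 (Convexity).** *$L$ is convex under mixtures of distributions.*

**Assumption 4 (Boundedness).** *$0\le L\le B$.*

We use Assumption 2 with one constant for all $\mu$, including finitely supported ones. This is the form in which [A26, Example 1] verify it for FID on a ball. Integrating the tail gives
$$\mathbb E|L(\hat\mu_n)-L(\mu)|\le2Cn^{-1/p}.\tag{2}$$

Throughout, $T\ge3$, $N\ge2$, $p\ge2$ and $B\le C$. The last two conditions lose nothing, by Remark 2 in Section D. The symbols $O$ and $\lesssim$ hide absolute constants. We fix a minimizer $\lambda^\star$ in (1), which exists by the continuity proved in Lemma 5.

**Remark 1 (Regret in hindsight).** [A26] compare with $\min_fL(\hat\mu'_f)$, where $\hat\mu_f'$ is the corpus that $f$ would have generated. By a union bound, $\mathbb E\max_f|L(\hat\mu'_f)-L(\mu_f)|\le C((2+\log N)/T)^{1/p}$. Hence our upper bounds also bound their expected regret.

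**On the technical challenge:** Assumption 2 controls one distribution at a time, whereas the learner chooses a mixture from a continuum using its data. One could discretize, using averages of about $\epsilon^{-p}$ routing functions for accuracy $\epsilon$. Explore-then-exploit on these $N^{\epsilon^{-p}}$ candidates gives only the rate $T^{-1/(2p+1)}$. Our analyses avoid uniform convergence over the simplex.

It is convenient to extend $L$ to finite nonnegative measures. Writing $|\sigma|$ for total mass, let
$$\Lambda(\sigma)=|\sigma|\,L(\sigma/|\sigma|),\qquad\Lambda(0)=0.$$
Then $\Lambda$ is positively homogeneous and subadditive, and $0\le\Lambda(\sigma)\le B|\sigma|$.

## 3 ROUTING TO COMPETE WITH THE BEST MIXTURE OF MODELS

We first treat each $f\in\mathcal F$ as an arm, which suits small classes such as the $K$ constant functions. Let $\hat\mu_{f,k}$ be the empirical measure of the first $k$ records obtained from $f$. Set $b=c_0C\log(2N)(\log T)^{1/p}$, where $c_0$ is the absolute constant from Lemma 1.

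**Algorithm 1: Optimistic mixtures with credits**

1. Play each $f$ once. Set its count $n_f=1$ and its credit $r_f=1$.
2. In each remaining round $t$:
   - Choose $\lambda_t\in\Delta(\mathcal F)$ minimizing the convex function
   $$L\Big(\sum_f\lambda_f\hat\mu_{f,n_f}\Big)-b\Big(\sum_f\lambda_f/n_f\Big)^{1/p}.$$
   - Let $s_t=\min_{f:\lambda_{t,f}>0}r_f/\lambda_{t,f}$, attained at $f_t$. Update $r\leftarrow r-s_t\lambda_t$.
   - Route the next prompt by $f_t$, increment $n_{f_t}$, and reset $r_{f_t}=1$.

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\lesssim C\log(2N)\Big(\frac{N\log^2T}{T}\Big)^{1/p}.$$

For $N=K$, the factor $K^{1/p}$ is necessary by Theorem 3. It is missing from the printed Theorem 1 of [A26], whose proof drops it when summing over suboptimal models.

Theorem 1 is proved in Section A. The individual mixtures $\lambda_t$ may overfit. However, the credits ensure that the *sum* of the empirical mixtures has small weights on the records, and that these weights are essentially determined by the final counts. We therefore need a generalization bound only once, for this sum.

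## 4 ROUTING TO COMBINE A LARGE CLASS OF ROUTING FUNCTIONS

### 4.1 Regret bound under general conditions

A mixture selects model $a$ on prompt $\xi$ with probability $\pi_\lambda(a\mid\xi)=\sum_{f:f(\xi)=a}\lambda_f$. Set
$$k=\lceil10\log_2T\rceil,\quad\Gamma=\log N+k^2,\quad\rho=\Big(\frac{BC^pK\Gamma}{T}\Big)^{\frac1{p+1}},\quad m=\Big\lceil\frac{\rho T}{BK}\Big\rceil.$$

**Algorithm 2: Localized bagging**

Start from any mixture $\lambda_0$. For $j=0,1,\dots$, until $T$ rounds have been played:

1. Set $\beta_j=2^{-j}$, $\kappa_j=1+K\beta_j$ and $n_j=m\kappa_j/\beta_j=m(2^j+K)$.
2. For $n_j$ rounds, select models according to
$$q_j(a\mid\xi)=\big(\pi_{\lambda_j}(a\mid\xi)+\beta_j\big)/\kappa_j.$$
Call the records $z_1,\dots,z_{n_j}$. For $z=(\xi,a,x)$ put $w_\lambda(z)=\pi_\lambda(a\mid\xi)/q_j(a\mid\xi)$.
3. For each $A\subseteq[n_j]$, let $\lambda^A$ be the solution of least Euclidean norm to
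$$\min_{\lambda\in\Delta(\mathcal F)}\ \Lambda\Big(\frac2{n_j}\sum_{i\in A}w_\lambda(z_i)\delta_{z_i}\Big)\quad\text{subject to}\quad w_\lambda(z_i)\le\kappa_j\ \ (i\in A).\tag{3}$$
4. Set $\lambda_{j+1}=\mathbb E_A\lambda^A$, where $A$ is a uniformly random subset of $[n_j]$.

Program (3) is convex, and $\lambda_j$ is always feasible.

**Theorem 2.** *Under Assumptions 1–4, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\lesssim\log T\cdot\Big(\frac{BC^pK(\log N+\log^2T)}{T}\Big)^{\frac1{p+1}}.$$

Theorem 2 is proved in Section B. We compare each bagged solution with an idealized one, obtained by redrawing a small fraction of the data from the true distribution and averaging. The learner cannot compute this mixture, but an information bound shows that its true loss is nearly optimal.

Bagging makes each selection probability nearly a polynomial of degree $O(\log T)$ in the fraction redrawn. Markov's polynomial inequality then shows that the two mixtures select each model with almost the same probability. So the exploration term in the next stage covers the idealized mixture, and the argument repeats with half as much exploration per round.

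### 4.2 Optimality: the limits of one generation per round

**Theorem 3.** *For each $p\ge2$ there is $c_p>0$ with the following property. Let $2\le K\le N$ and $N\ge1/c_p$. Put $d=\max\{1,\lfloor\log N/\log(KT)\rfloor\}$, and suppose*
$$\underline\rho:=\min\Big\{C(N/T)^{1/p},\ (BC^pKd/T)^{1/(p+1)}\Big\}\le c_pB.$$
*Then there are a prompt distribution, a class of at most $N$ routing functions, and a loss satisfying Assumptions 2–4, such that every algorithm has, for some $K$ models,*
$$\mathbb EL(\hat\mu_T)-\min_{f\in\mathcal F}L(\mu_f)\gtrsim\underline\rho.$$
*The same holds for the expected hindsight regret of Remark 1.*

In this range $K\le T$, so $d\gtrsim\log N/\log T$. Theorems 1–3 therefore determine the minimax regret jointly in $B,C,K,N$ and $T$, up to powers of $\log T$.

**Corollary 1.** *Let $L$ be FID on the unit ball of $\mathbb R^2$, with reference uniform on $\{\pm e_1\}$, and let $K=2$. For large $T$, there is a class of $O(T^{1/3})$ routing functions on which every algorithm has worst-case expected regret $\Omega(T^{-1/3})$, in both senses of Theorem 3.*

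With a second, unscored generation per round, Theorem 3 of [A26] gives $\tilde O(T^{-1/2})$ on these instances. Theorem 3 and Corollary 1 are proved in Section C.

## 5 CONCLUSION

Convexity and concentration suffice to compete with mixtures of routing functions, at essentially the minimax rate for a single routing function. Our guarantees hold in expectation and are statistical. Algorithm 2 averages exponentially many convex programs, and we do not claim the oracle efficiency of the explore-then-exploit algorithm in [A26]. We also leave open whether two generations per round allow the rate $(K\log N/T)^{1/p}$ against mixtures.

## A OMITTED PROOFS FROM SECTION 3

Sections A and B use Lemmas 5–8 and the squared Hellinger distance $h$, all from the self-contained Section D.

Assume $N<T$, since otherwise Theorem 1 is trivial. Algorithm 1 chooses $f_t$ before seeing the prompt. We may therefore draw independent records $z_{f,i}\sim\mu_f$, for $i\le T$, in advance, and reveal $z_{f,i}$ at the $i$-th play of $f$. We call this array the data.

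### A.1 Optimism

**Lemma 1.** *For a sufficiently large absolute constant $c_0$, with probability at least $1-1/T$, every $\mathbf n\in[T]^{\mathcal F}$ satisfies*
$$L\Big(\sum_f\lambda^\star_f\hat\mu_{f,n_f}\Big)\le L^\star+b\,u^{1/p},\qquad u:=\sum_f\lambda^\star_f/n_f.$$

*Proof.* Note that $1/T\le u\le1$. Rank the support of $\lambda^\star$ by decreasing $\lambda_f^\star/n_f$. Let $G_r$ contain the ranks in $[2^r,2^{r+1})$. For each nonempty $G_r$ put
$$\omega=\max\Big\{\max_{f\in G_r}\lambda^\star_f/n_f,\ \frac1{2^rT}\Big\}.$$
Then $2^r\omega\le u$ and $1/\omega\le T^2$.

Obtain $\nu_r$ from $\mu_{\lambda^\star}$ by replacing $\mu_f$ with $\hat\mu_{f,n_f}$ for $f\in G_0\cup\dots\cup G_{r-1}$. There are $O(\log 2N)$ groups, so it suffices to show, simultaneously for all $\mathbf n$ and $r$, that
$$L(\nu_{r+1})-L(\nu_r)\lesssim C(2^r\omega\log T)^{1/p}.\tag{4}$$
Both sides depend on $\mathbf n$ only through the ranked list of pairs $(f,n_f)$ with $f\in G_0\cup\dots\cup G_r$. There are at most $(NT)^{2^{r+1}}\le T^{4\cdot2^r}$ such lists. Fix one, and condition on the records of $G_0,\dots,G_{r-1}$.

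Write $\nu_r=\lambda_0^\star\mu_0+\sum_{f\in G_r}\lambda^\star_f\mu_f$, where the probability measure $\mu_0$ collects all other terms. Let $k_f=\lfloor\lambda_f^\star/\omega\rfloor$ for $f\in G_r\cup\{0\}$. For $f\in G_r$ we have $k_f\le n_f$.

Form a counting measure $S$ from $k_0$ fresh draws of $\mu_0$ and, for each $f\in G_r$, a uniformly random $k_f$-subset of its first $n_f$ records. Then
$$\mathbb E[\omega S\mid\text{data}]\le\nu_{r+1},\qquad\mathbb E[\omega S]\le\nu_r,$$
and in both cases the missing mass is at most $2^{r+1}\omega$. Put $X=(\Lambda(\omega S)-\Lambda(\mathbb E\,\omega S))_+$. Lemma 6 and (14) give
$$L(\nu_{r+1})-L(\nu_r)\le\mathbb E[X\mid\text{data}]+O\big(C(2^r\omega)^{1/p}\big).$$

The measure $S$ is a stratified sample with at most $2^{r+1}$ strata and at most $1/\omega$ points. By Lemma 8, $Y=(X/C)^p/\omega$ satisfies $\Pr(Y>y_0+t)\le e^{-t}$, where $y_0=1+2^{r+1}\log(1+T^2)$. Thus $\mathbb Ee^{Y/2}\le2e^{y_0/2}$.

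Since $e^{Y/2}$ is a convex function of $X$, Jensen's and Markov's inequalities yield
$$\mathbb E[X\mid\text{data}]\le C\big(\omega(y_0+t)\big)^{1/p}$$
except with probability $2e^{-t/2}$. Taking $t=20\cdot2^r\log T$ gives (4). The total failure probability is at most $\sum_r2T^{-6\cdot2^r}\le1/T$. □

### A.2 Proof of Theorem 1

Put $\ell=1+\log T$ and $D=CT^{1-1/p}(N\ell^2)^{1/p}$. Write $n_f(t)$ for the counts used in round $t$, and $\mathbf n=(n_f)$ for the final counts.

**Summing the empirical mixtures.** While $f$ has count $k$, it spends exactly one unit of credit if $k<n_f$, and at most one unit if $k=n_f$. Consequently
$$\sum_ts_t\le T,\qquad\sum_ts_t\sum_f\frac{\lambda_{t,f}}{n_f(t)}\le N\ell.\tag{5}$$
For the same reason, the measures
$$Q'=\sum_ts_t\sum_f\lambda_{t,f}\hat\mu_{f,n_f(t)},\qquad Q=\sum_f\sum_{k=1}^{n_f-1}\hat\mu_{f,k}$$
satisfy $Q\le Q'$ and $|Q'|-|Q|\le N$.

On the event of Lemma 1, the minimum in Algorithm 1 is always at most $L^\star$. Subadditivity, Hölder's inequality and (5) then give
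$$\Lambda(Q')\le TL^\star+bT^{1-1/p}(N\ell)^{1/p}.$$
Off that event, $\Lambda(Q')\le BT$. By (14),
$$\mathbb E\Lambda(Q)\le TL^\star+O(D\log2N).\tag{6}$$

**Passing to the population.** We have $Q=\sum_{f,i}w_{f,i}\delta_{z_{f,i}}$, where $w_{f,i}=\sum_{k=i}^{n_f-1}1/k\le\ell$ depends only on $\mathbf n$. Let
$$\sigma=\sum_{f,i}w_{f,i}\mu_f=\sum_f(n_f-1)\mu_f.$$
Write $\mathrm{MI}$ for mutual information. Subadditivity of $h$ and the bound $h\le\mathrm{KL}$ give
$$\mathbb E\,h(\mathbb E[Q\mid\mathbf n],\sigma)\le\ell\sum_{f,i}\mathrm{MI}(z_{f,i};\mathbf n)\le\ell N\log T.$$
The last step holds because the records are independent and $\mathbf n$ takes at most $T^N$ values. Both measures have mass at most $T$, so Lemmas 5 and 6 give $\mathbb E\Lambda(\sigma)\le\mathbb E\Lambda(Q)+O(D)$.

**Returning to the corpus.** Apply Lemma 8 with a union bound over all possible final count vectors. With probability at least $1-1/T$,
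$$TL(\hat\mu_T)\le\Lambda\Big(\sum_fn_f\mu_f\Big)+O(D)\le\Lambda(\sigma)+BN+O(D).$$
Since $BN\le D$, taking expectations and using (6) proves the theorem. □

## B OMITTED PROOFS FROM SECTION 4

**Preliminaries:** We must show $\mathrm{Reg}_T\lesssim\rho\log T$, so we may assume $\rho\le B$. Then $\rho T/(BK)=\Gamma(C/\rho)^p$ lies in $[\Gamma,T/K]$. Hence
$$\Gamma\le m\le T,\quad K\le T,\quad\frac BT\le CT^{-1/p}\le C\Big(\frac\Gamma m\Big)^{1/p}\le\rho,\quad\frac{BKm}T\le2\rho.\tag{7}$$

### B.1 Analysis of one stage

Fix a stage $j$ that is completed, and condition on the preceding history. Drop the subscript from $\beta,\kappa,n,q$. The records $z_1,\dots,z_n$ are i.i.d. from the law $\mu_q$ induced by $q$. We have $\kappa\le n\le T$ and $1/\beta\le T$. Write $\bar\lambda=\lambda_{j+1}$.

For a function $\Phi$ of the records, let $\mathsf T_s\Phi$ be its expectation after each record is independently redrawn from $\mu_q$ with probability $1-s$. This is again a function of the original records. Define
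$$\theta=\frac{\beta}{16k^2},\qquad\tilde\lambda=\mathsf T_{1-\theta}\bar\lambda\in\Delta(\mathcal F).$$

Call a prompt $\xi$ *uncovered* for $\lambda$ if $\pi_\lambda(a\mid\xi)>\kappa q(a\mid\xi)$ for some $a$.

**Lemma 2 (The idealized mixture has small loss).** *Let $\lambda^\circ$ be a fixed mixture whose uncovered prompts have probability $\eta$. Then*
$$\mathbb EL(\mu_{\tilde\lambda})\le L(\mu_{\lambda^\circ})+O\big(\rho+C\eta^{1/p}+BT^2\eta\big).$$

*Proof.* Define
$$\lambda^{+i}=\mathbb E_A[\lambda^A\mid i\in A],\qquad\lambda^{-i}=\mathbb E_A[\lambda^A\mid i\notin A],$$
and put $u_i=w_{\lambda^{+i}}(z_i)$ and $v_i=w_{\lambda^{-i}}(z_i)$. The constraint in (3) gives $u_i\le\kappa$. The mixture $\lambda^{-i}$ does not depend on $z_i$.

**Step 1: Stability.** Fix the records, draw $A$, and then draw $f\sim\lambda^A$. The indicators $\mathbf 1\{i\in A\}$ are independent, so their mutual informations with $f$ sum to at most $\log N$. The $i$-th equals $\frac12\mathrm{KL}(\lambda^{+i}\|\bar\lambda)+\frac12\mathrm{KL}(\lambda^{-i}\|\bar\lambda)$. Since $h\le\mathrm{KL}$ and $\sqrt h$ is a metric,
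$$\sum_ih(\lambda^{-i},\bar\lambda)\le2\log N,\qquad\sum_ih(\lambda^{+i},\lambda^{-i})\le4\log N.\tag{8}$$
Now $u_i$ and $v_i$ are the masses that $\lambda^{+i}$ and $\lambda^{-i}$ give to $\{f:f(\xi_i)=a_i\}$, divided by $q(a_i\mid\xi_i)\ge\beta/\kappa$. Therefore
$$\frac1n\sum_i(\sqrt{u_i}-\sqrt{v_i})^2\le\frac{4\kappa\log N}{\beta n}=\frac{4\log N}m.\tag{9}$$

**Step 2: Empirical loss.** Let $U=\frac1n\sum_iu_i\delta_{z_i}$. This is the average over $A$ of the optimal measures in (3). By convexity, $\Lambda(U)$ is at most the average optimal value.

If no sampled prompt is uncovered for $\lambda^\circ$, then $\lambda^\circ$ is feasible for every $A$. The opposite event has probability at most $n\eta$, and the optimal value never exceeds $2B\kappa$. Let $w^\circ$ equal $w_{\lambda^\circ}$ on covered prompts and zero elsewhere. As $\Lambda\ge0$,
$$\mathbb E\Lambda(U)\le\mathbb E\Lambda\Big(\frac2n\sum_{i\in A}w^\circ(z_i)\delta_{z_i}\Big)+2BT^2\eta.$$
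The measure on the right has i.i.d. summands with weights at most $2\kappa/n\le2/m$. Its mean is the restriction of $\mu_{\lambda^\circ}$ to covered prompts. Lemma 7(a), (14) and (7) give
$$\mathbb E\Lambda(U)\le L(\mu_{\lambda^\circ})+O\big(\rho+C\eta^{1/p}+BT^2\eta\big).\tag{10}$$

**Step 3: Restriction to a small subsample.** Let $I$ contain each index with probability $\theta$, independently of each other and of the records. Put
$$U_I=\frac1{\theta n}\sum_{i\in I}u_i\delta_{z_i},\qquad V_I=\frac1{\theta n}\sum_{i\in I}v_i\delta_{z_i}.$$
Because $\lambda^{-i}$ is independent of $z_i$, importance weighting gives
$$\mathbb E\big[v_i\delta_{z_i}\mid(z_l)_{l\ne i}\big]=\mu_{\lambda^{-i}}.\tag{11}$$
In particular $\mathbb E|V_I|=1$. By (9), $\mathbb Eh(U_I,V_I)\le4\log N/m\le4$. It follows that
$$\mathbb E|U|=\mathbb E|U_I|\le2\mathbb E|V_I|+2\mathbb Eh(U_I,V_I)\le10.$$

Given the records, $U_I$ has mean $U$ and independent weights bounded by $\kappa/(\theta n)=16k^2/m$. Apply Lemma 5 and then Lemma 7(b), using Hölder's inequality and (7):
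$$\mathbb E\Lambda(V_I)\le\mathbb E\Lambda(U_I)+O(\rho)\le\mathbb E\Lambda(U)+O(\rho).\tag{12}$$

**Step 4: Averaging out the subsample.** Let $\mathcal G$ be generated by $I$ and $(z_i)_{i\notin I}$. Put $\lambda'=\mathbb E[\bar\lambda\mid\mathcal G]$ and $\zeta=|I|/(\theta n)$. By (11),
$$W:=\mathbb E[V_I\mid\mathcal G]=\frac1{\theta n}\sum_{i\in I}\mu_{\mathbb E[\lambda^{-i}\mid\mathcal G]}.$$
Joint convexity of $h$, data processing and (8) yield
$$\mathbb Eh(W,\zeta\mu_{\lambda'})\le\frac1n\sum_i\mathbb Eh(\lambda^{-i},\bar\lambda)\le\frac{2\log N}n.$$
Also $\mathbb E\zeta=1$ and $B\,\mathbb E|\zeta-1|\le B(\theta n)^{-1/2}\le4\rho$. Lemmas 5 and 6 now give
$$\mathbb EL(\mu_{\lambda'})\le\mathbb E\Lambda(\zeta\mu_{\lambda'})+4\rho\le\mathbb E\Lambda(W)+O(\rho)\le\mathbb E\Lambda(V_I)+O(\rho).$$

Finally, $\tilde\lambda$ is the average of $\lambda'$ over $I$ with the records fixed. So $\mathbb EL(\mu_{\tilde\lambda})\le\mathbb EL(\mu_{\lambda'})$ by convexity. Combining with (10) and (12) proves the lemma. □

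**Lemma 3 (The idealized mixture is close).** *For every fixed prompt $\xi$ and model $a$,*
$$\Pr\big(|\pi_{\tilde\lambda}(a\mid\xi)-\pi_{\bar\lambda}(a\mid\xi)|>\beta/2\big)\le10\cdot2^{-k/2}/\beta.$$

*Proof.* Let $\Phi_A=\pi_{\lambda^A}(a\mid\xi)$ and $\Phi=\mathbb E_A\Phi_A$. These functions of the records take values in $[0,1]$.

We use the Hoeffding decomposition $\Phi=\sum_{S\subseteq[n]}\Phi^{=S}$ (O'Donnell, 2014, Chapter 8). Its components are orthogonal and linear in $\Phi$, and $\mathsf T_s\Phi=\sum_Ss^{|S|}\Phi^{=S}$. Since $\Phi_A$ depends only on the records in $A$, we have $\Phi_A^{=S}=0$ unless $S\subseteq A$. By Cauchy–Schwarz,
$$(\Phi^{=S})^2=\big(\mathbb E_A[\mathbf 1\{S\subseteq A\}\Phi_A^{=S}]\big)^2\le2^{-|S|}\,\mathbb E_A(\Phi_A^{=S})^2.$$
Thus $\Phi^{(d)}=\sum_{|S|=d}\Phi^{=S}$ has $\mathbb E(\Phi^{(d)})^2\le2^{-d}$. The tail $R=\sum_{d>k}|\Phi^{(d)}|$ therefore has $\mathbb ER\le\frac52\,2^{-k/2}$.

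Fix the records, and let $g(s)=\sum_{d\le k}s^d\Phi^{(d)}$. Since $\mathsf T_s\Phi\in[0,1]$, we have $|g|\le1+R$ on $[0,1]$. Markov's polynomial inequality states that $\max_{[0,1]}|g'|\le2k^2\max_{[0,1]}|g|$ for polynomials of degree at most $k$. Hence
$$|\mathsf T_{1-\theta}\Phi-\Phi|\le2k^2\theta(1+R)+R=\tfrac\beta8(1+R)+R.$$
This is at most $\beta/2$ when $R\le\beta/4$, and $\Pr(R>\beta/4)\le4\mathbb ER/\beta$. □

### B.2 Proof of Theorem 2

There are $J\le2+\log_2T$ stages. Set $\lambda_0^\circ=\lambda^\star$, and let $\lambda^\circ_{j+1}$ be the mixture $\tilde\lambda$ from stage $j$. Each $\lambda_j^\circ$ is a function of the history before stage $j$. Let $\eta_j$ be the probability of its uncovered prompts in stage $j$.

We have $\eta_0=0$ because $\beta_0=1$. For later stages, $\kappa_{j+1}q_{j+1}=\pi_{\lambda_{j+1}}+\beta_j/2$. Lemma 3, a union bound over models and Fubini's theorem give
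$$\mathbb E\eta_{j+1}\le10K2^{-k/2}/\beta_j\le10T^{-3}.$$
Applying Lemma 2 inductively and using (7),
$$\mathbb EL(\mu_{\lambda_j^\circ})\le L^\star+O(j\rho).$$

Let $\sigma_j$ be the restriction of $\mu_{\lambda_j^\circ}$ to covered prompts. Then $\sigma_j\le\kappa_j\mu_{q_j}$, and the difference has mass $K\beta_j+\eta_j$. So
$$\kappa_jL(\mu_{q_j})\le\Lambda(\sigma_j)+B(K\beta_j+\eta_j).$$
By (14), $\Lambda(\sigma_j)\le L(\mu_{\lambda_j^\circ})+O(C\eta_j^{1/p})$. Since $\kappa_j\ge1$ and $\Lambda\ge0$,
$$\mathbb EL(\mu_{q_j})\le L^\star+O(J\rho)+BK\beta_j/\kappa_j.$$

Let $t_j\le n_j$ be the deterministic number of rounds played in stage $j$. Then $t_j\beta_j/\kappa_j\le m$. Subadditivity and (2) give
$$T\,\mathbb EL(\hat\mu_T)\le\sum_j\Big(t_j\mathbb EL(\mu_{q_j})+2Ct_j^{1-1/p}\Big)\le TL^\star+O(TJ\rho)+JBKm+2JCT^{1-1/p}.$$
By (7), $\mathrm{Reg}_T\lesssim J\rho$. □

## C LOWER BOUNDS

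**Construction.** Fix integers $d,S\ge1$ and a number $\alpha\in(0,1/S]$. Prompts are uniform on $[d]\times[S]$, and we call the first coordinate the *group*. Outputs lie in $\{0,e_1,e_2\}\subset\mathbb R^2$.

Model 1 always outputs $0$. A query to any other model is *paid*. Each group contains $M=S(K-1)$ pairs of a prompt and a paid model, and one pair per group is hidden. A hidden pair outputs $e_1$, called a *hit*, with probability $\alpha S$. In every other case a paid query outputs $e_2$.

A routing function in $\mathcal F$ selects one pair per group and uses model 1 elsewhere. Thus $|\mathcal F|=M^d$. The function $f^\star$ that selects the hidden pairs has $\mu_{f^\star}(x\ne0)=1/S$ and $\mu_{f^\star}(x=e_1)=\alpha$.

**Lemma 4.** *Let $\gamma=2^{-12}$, $G>0$, $\epsilon=G\alpha^{1/p}$ and $y=T\alpha/d$. Suppose $1\le y\le4\gamma^pM$. Suppose also that, for a constant $L_0$, all $\mu$ and all placements of the hidden pairs,*
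$$L(\mu)\ge L_0+\frac{\epsilon S}4\mu(x\ne0)-2G\mu(x=e_1)^{1/p},\qquad L(\mu_{f^\star})\le L_0-\frac{3\epsilon}4.\tag{13}$$
*Then every algorithm has $\mathbb EL(\hat\mu_T)-L(\mu_{f^\star})\ge\epsilon/4$ for some placement.*

*Proof.* Place the hidden pairs independently and uniformly. Let $H$ be the number of hits, and put $Y=(H/(T\alpha))^{1/p}$. Each round is a hit with probability at most $\alpha$, so $\mathbb EY^2\le1$.

Let $n^*=16T/S$. If the algorithm makes more than $n^*$ paid queries, then (13) gives
$$L(\hat\mu_T)-L_0\ge\epsilon(4-2Y)\ge-\epsilon Y^2/4.$$
Otherwise its run agrees with a capped algorithm, which switches permanently to model 1 rather than exceed $n^*$ paid queries. Let $H'$ count the hits of the capped algorithm. Combining the two cases,
$$\mathbb EL(\hat\mu_T)-L_0\ge-\epsilon/4-2G(\mathbb EH'/T)^{1/p}.$$

We now bound $\mathbb EH'$. Fix a group and a number $n_0>0$. Condition on the prompts, the algorithm's randomness, and all randomness of the other groups. The sequence of pairs that would be queried in this group in the absence of hits is then fixed, and does not depend on its hidden pair. So the first hit occurs among the group's first $\lfloor n_0\rfloor$ paid queries with probability at most $n_0\alpha S/M$.

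At most $n^*/n_0$ groups receive more than $n_0$ paid queries. The expected number of groups with a hit is therefore at most
$$\inf_{n_0>0}\Big(\frac{n^*}{n_0}+\frac{dn_0\alpha S}M\Big)=8d\sqrt{y/M}.$$
After its first hit, a group receives at most $T\alpha/d=y$ further hits in conditional expectation. Hence
$$\mathbb EH'\le8d\sqrt{y/M}\,(1+y)\le32\gamma^{p/2}T\alpha.$$
It follows that $2G(\mathbb EH'/T)^{1/p}\le2\sqrt{32\gamma}\,\epsilon\le\epsilon/4$. Thus $\mathbb EL(\hat\mu_T)\ge L_0-\epsilon/2$, and the lemma follows from (13). □

**Proof of Theorem 3.** Take
$$G=C,\quad\epsilon=\gamma\underline\rho,\quad\alpha=(\epsilon/C)^p,\quad S=\big\lfloor\min\{B/\underline\rho,\ N/(K-1)\}\big\rfloor\ge1.$$
Then $\alpha S\le(\epsilon/C)(B/\underline\rho)\le1$. The definition of $\underline\rho$ gives
$$y=\gamma^p\min\{N/d,\ BK/\underline\rho\}.$$
Since $d\le\log_2N$, choosing $c_p$ small ensures $y\ge48^p$. Also $M\ge\frac14\min\{BK/\underline\rho,N\}$, so $y\le4\gamma^pM$.

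Next we check the size of the class. If $d=1$, then $|\mathcal F|=M\le N$. If $d\ge2$, then $S\le1/\alpha\le T$ gives $M^d\le(KT)^d\le N$.

Consider the loss
$$L(\mu)=\frac{\epsilon S}4\mu(x\ne0)+\big(B-C\mu(x=e_1)^{1/p}\big)_+.$$
It is convex, takes values in $[0,2B]$, and satisfies (13) with $L_0=B$.

For an empirical frequency $\hat r$ of $n$ samples with mean $r$, Chernoff's bound and $h\le\mathrm{KL}$ give $(\sqrt{\hat r}-\sqrt r)^2\le t/n$ except with probability $2e^{-t}$. On this event $|\hat r^{1/p}-r^{1/p}|\le(t/n)^{1/p}$. By Hoeffding's inequality, the linear term deviates by at most $B\min\{1,\sqrt{t/n}\}\le C(t/n)^{1/p}$, with the same failure probability. Taking $t=\log(4/\delta)$ verifies Assumption 2 with constant $3C$.

So $L/3$ satisfies Assumptions 2–4 with constants $B$ and $C$. By Lemma 4 it forces regret at least $\epsilon/12$. By (2), passing to the hindsight comparator loses at most $2CT^{-1/p}=2\epsilon(yd)^{-1/p}\le\epsilon/24$. □

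**Proof of Corollary 1.** The reference has mean zero and covariance $e_1e_1^\top$. For outputs in $\{0,e_1,e_2\}$, writing $r=\mu(x=e_1)$,
$$\mathrm{FID}(\mu)=1+\mathbb E_\mu\|x\|^2-2\sqrt{\mathrm{Var}_\mu(x_1)}=1+\mu(x\ne0)-2\sqrt{r(1-r)}.$$
Take $p=2$, $d=G=1$, $S=\lceil512\,T^{1/3}\rceil$ and $\alpha=16/S^2$. Then $\epsilon=4/S$, and (13) holds with $L_0=1$. For large $T$ we have $1\le16T/S^2\le4\gamma^2S$. Lemma 4 gives regret at least $1/S$. The hindsight comparator loses only $O(T^{-1/2})$. □

## D SUPPORTING LEMMAS ON CONTINUITY AND SAMPLING

For finite measures let $h(\sigma,\tau)=\int(\sqrt{d\sigma}-\sqrt{d\tau})^2$. We use the following standard facts.

- The function $h$ is positively homogeneous, jointly convex, and nonincreasing under Markov kernels.
- We have $h(\sigma,\sigma+\tau)\le|\tau|$ and $|\tau|\le2|\sigma|+2h(\sigma,\tau)$.
- For probability measures, $\mathrm{TV}^2\le h\le\min\{2\mathrm{TV},\mathrm{KL}\}$ and $h(\mu^{\otimes n},\nu^{\otimes n})\le nh(\mu,\nu)$.

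**Lemma 5 (Continuity).** *With $h=h(\sigma,\tau)$,*
$$|\Lambda(\sigma)-\Lambda(\tau)|\lesssim C(|\sigma|+|\tau|)^{1-1/p}h^{1/p}.$$

*Proof.* First consider probability measures $\mu\ne\nu$ with $h\le1/16$. We use Le Cam's two-point argument. For $n=\lfloor1/(16h)\rfloor$, the $n$-fold products are within total variation $1/4$. Hence the two events given by Assumption 2 with $\delta=1/4$ intersect. So $|L(\mu)-L(\nu)|\lesssim Cn^{-1/p}\lesssim Ch^{1/p}$.

If $h>1/16$, divide the segment from $\mu$ to $\nu$ into 32 equal pieces, each with $h\le1/16$. This gives $|L(\mu)-L(\nu)|\lesssim C\lesssim Ch^{1/p}$.

Now let $\sigma=s\mu$ and $\tau=t\nu$ with $s\ge t>0$; the case $t=0$ is immediate. Then
$$h=(\sqrt s-\sqrt t)^2+\sqrt{st}\,h(\mu,\nu),$$
so $t\,h(\mu,\nu)\le h$ and $s-t\le\sqrt{2(s+t)h}$. Therefore
$$|\Lambda(\sigma)-\Lambda(\tau)|\le B(s-t)+t|L(\mu)-L(\nu)|\lesssim B\sqrt{(s+t)h}+Ct^{1-1/p}h^{1/p}.$$
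The claim follows from $h\le s+t$, $p\ge2$ and $B\le C$. □

For $\tau\le\sigma$ with missing mass $e=|\sigma|-|\tau|$, subadditivity and Lemma 5 give
$$\Lambda(\sigma)-Be\le\Lambda(\tau)\le\Lambda(\sigma)+O\big(C|\sigma|^{1-1/p}e^{1/p}\big).\tag{14}$$

**Remark 2.** The argument for probability measures uses only Assumption 2, with any $p\ge1$. It shows that the oscillation of $L$ is $O(C)$. After subtracting $\inf L$ and enlarging $C$ by an absolute factor, we may thus take $B\le C$.

Also, spacing mixture weights $s$ evenly in $\arcsin\sqrt s$ divides any segment into $n$ pieces with $h=O(n^{-2})$. The oscillation is then $O(Cn^{1-2/p})$ for every $n$. So $p<2$ forces $L$ to be constant.

**Lemma 6 (Jensen's inequality).** *If $W$ is a random finite measure with $\mathbb E|W|<\infty$, then $\Lambda(\mathbb EW)\le\mathbb E\Lambda(W)$. The same holds conditionally.*

*Proof.* Tilting the law of $W$ by $|W|$ and normalizing reduces to the case $|W|=1$. Let $\bar W$ be the average of $n$ independent copies. Convexity gives $\mathbb EL(\bar W)\le\mathbb EL(W)$.

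Draw $k$ points from $\bar W$. They come from distinct copies except with probability $k^2/n$, so their joint law is within total variation $k^2/n$ of $(\mathbb EW)^{\otimes k}$. Applying (2) twice,
$$L(\mathbb EW)\le\mathbb EL(\bar W)+4Ck^{-1/p}+Bk^2/n.$$
Let $n\to\infty$ and then $k\to\infty$. For the conditional version, apply this to the conditional law of $W$. □

**Lemma 7 (Random weights).** *Let $W=\sum_{i\le n}w_i\delta_{z_i}$ with $0\le w_i\le\omega$, and let $\sigma=\mathbb EW$. Suppose either (a) the pairs $(w_i,z_i)$ are i.i.d., or (b) the $z_i$ are fixed and the $w_i$ are independent. Then*
$$\mathbb E\Lambda(W)\le\Lambda(\sigma)+2C|\sigma|^{1-1/p}\omega^{1/p}.$$

*Proof.* Assume $\sigma\ne0$. In case (a), keep each $z_i$ with probability $w_i/\omega$, and let $S$ count the points kept. Then $W$ is a conditional expectation of $\omega S$, so $\mathbb E\Lambda(W)\le\mathbb E\Lambda(\omega S)$.

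In case (b), let $S=\sum_iP_i\delta_{z_i}$, with independent Poisson variables $P_i$ of mean $\mathbb Ew_i/\omega$. A convex function lies below its secant line through $0$ and $\omega$ on $[0,\omega]$, and on or above it at $0,\omega,2\omega,\dots$. Replacing $w_i$ by $\omega P_i$, one index at a time, therefore gives $\mathbb E\Lambda(W)\le\mathbb E\Lambda(\omega S)$ again.

In both cases $\omega\mathbb E|S|=|\sigma|$, and given $|S|$, the points of $S$ are distributed as an i.i.d. sample from $\sigma/|\sigma|$. By (2),
$$\mathbb E\Lambda(\omega S)\le\Lambda(\sigma)+2C\omega\,\mathbb E|S|^{1-1/p}.$$
Concavity of $t\mapsto t^{1-1/p}$ finishes the proof. □

**Lemma 8 (Stratified samples).** *Let $S$ count independent draws, $k_i$ of them from $\nu_i$ for $i\le s$, and let $n=\sum_ik_i$. For $t>0$, with probability at least $1-e^{-t}$,*
$$\Big|\Lambda(S)-\Lambda\Big(\sum_ik_i\nu_i\Big)\Big|\le Cn^{1-1/p}\big(1+t+s\log(n+1)\big)^{1/p}.$$

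*Proof.* Assume $n\ge1$. Draw $n$ i.i.d. points from $\sum_i(k_i/n)\nu_i$, recording the component of each. The vector $(k_i)$ is a mode of the multinomial component counts, so it has probability at least $(n+1)^{-s}$. Conditioned on these counts, the sample has the law of $S$. Apply Assumption 2 with $\delta=e^{-t}(n+1)^{-s}$. □
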